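# EXTRAPOLATION OF THE MRV AND CHORD ITERATES AT SINGULAR POINTS OF ANALYTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a singular root the chord method and the method with modification of the right-hand-side vector (MRV) converge only sublinearly. We ask how accurately the root can be recovered from the first $n$ iterates, in exact arithmetic. We treat all analytic stationary iterations that approach a singular point of corank $m$ along a nondegenerate attracting direction and contract transversally to the null space. If the eigenvalues attached to that direction are real, a linear combination of the iterates, with weights computed from the iterates, has error at most $\exp(-cn^{m/(2m-1)})$. For complex eigenvalues the exponent is an explicit function of $m$ and of the angle of a sector containing them. In both cases no sequence transformation has a larger exponent on the whole class. For the MRV method with a constant parameter, started near a 2-regular null direction, we obtain the exponents $1$ for $m=1$, $2/3$ for $m=2$, and $m/(2m-1)-\varepsilon$ in general.

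*AMS Mathematics Subject Classification (2020):* 65H10, 65B05

*Key words and phrases:* nonlinear system, singular point, chord method, MRV method, extrapolation, lower bound

## 1. Introduction

Let $x^*\in\mathbb R^d$ solve the system $F(x)=0$, and suppose that $F'(x^*)$ has a null space $N$ of dimension $m\ge1$. The MRV method of Krejić and Lužanin [14] is

$$x^{j+1}=x^j-F'(x^0)^{-1}\bigl(I-\alpha_jH(x^j)\bigr)F(x^j),\qquad H(x)=F'(x)-F'(x^0). \tag{1}$$

It needs one factorization, and for $\alpha_j=0$ it is the chord method. For $m=1$, under a nondegeneracy condition on $F''(x^*)$, the error after $n$ steps is of order $1/n$. This is due to Decker and Kelley [2] for the chord method and to Lužanin and Lukić [15] for bounded $\alpha_j$.

Faster convergence is usually obtained by changing the iteration. New Jacobians allow superlinear convergence [12]. Broyden's method converges linearly when $m=1$ [3], and its behaviour under mere 2-regularity is left open in [16]. For minimization under fourth-order growth, adaptive long gradient steps reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps [5].

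The alternative is to keep the iteration and extrapolate. No transformation accelerates all logarithmically convergent sequences [4], but singular fixed point sequences can be accelerated [18, 19]. Extrapolation of arbitrary fixed order for a critical scaling iteration appears in [20]. The error bounds of this kind that we know are powers of $1/n$. We prove stretched exponential bounds for every corank and determine their exponent.

We first describe the sequences considered. Let $T$ be real analytic near a fixed point $x^*$, and assume the following.

**(A1)** $\mathbb R^d=N\oplus Y$, where $T'(x^*)$ is the identity on $N$, $\dim N=m\ge1$, and $Y$ is an invariant subspace on which $T'(x^*)$ has spectral radius less than one.

For small $u\in N$ there is then a unique small $y(u)\in Y$ such that $g(u)=x-T(x)$ lies in $N$ for $x=x^*+u+y(u)$. Both maps are analytic, and $y(u)=O(\|u\|^2)$. Assume also:

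**(A2)** $g(u)=Q(u)+O(\|u\|^{k+2})$, where $Q$ is homogeneous of degree $k+1\ge2$.

For $0\le\psi<\pi/2$ let $\Sigma_\psi$ be the closed sector $|\arg z|\le\psi$.

**Definition 1.1.** A sequence $x^{j+1}=T(x^j)$ is *of type $(m,k,\psi)$* if (A1) and (A2) hold and

$$(kj)^{1/k}(x^j-x^*)=v+O(j^{-a})\quad\text{for some }a>0, \tag{2}$$

where $0\ne v\in N$, $Q(v)=v$, and all eigenvalues of $Q'(v)-I$ lie in $\Sigma_\psi\setminus\{0\}$.

Thus $v$ is a nondegenerate attracting characteristic direction, as in the work of Hakim [10]. The root need not be isolated, and resonances and Jordan blocks are allowed.

Since $Q'(v)v=(k+1)v$, the eigenvalues are real when $m\le2$. They are also real for gradient descent with a constant step, where $Q$ is a gradient. In both cases one can take $\psi=0$.

Put

$$\kappa=\frac{\pi}{2\pi-2\psi},\qquad \gamma(m,\psi)=\frac{m(1-\kappa)}{m-\kappa}=\frac{m(\pi-2\psi)}{(2m-1)\pi-2m\psi}. \tag{3}$$

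In particular $\gamma(m,0)=m/(2m-1)$. With $b=(\pi-2\psi)/16$ and $n\ge3$, define

$$S_n=\Bigl\{z\in\mathbb C:\ |z|\le1,\ \ |\arg z|\le\psi+b\Bigl(\frac1{\log n}+\sqrt{|z|}\Bigr)\Bigr\},$$

a set that includes $0$. The norm on $\mathbb R^d$ is Euclidean.

**Algorithm E.** The input consists of $\psi$, a number $0<\delta\le1/3$, and the vectors $x^n,\dots,x^{2n}$. Let $M=\lfloor\delta n\rfloor$. Let $\mathcal P$ be the set of real polynomials $p$ of degree at most $M$ with $p(0)=1$ and $|p|\le1$ on $S_n$.

- *Step 1.* Define an operator $\mathcal D$ on sequences by
$$(\mathcal Dw)_j=\frac{w_j-w_{j+1}}{n\sigma_j},\qquad \sigma_j=1-\frac{\|x^{j+2}-x^{j+1}\|}{\|x^{j+1}-x^j\|}.$$
For $\deg p\le2M$ write $[p]=(p(\mathcal D)x)_n$.
- *Step 2.* Choose $\hat p\in\mathcal P$ to minimize $\max_{q\in\mathcal P}\|[qp]-[p]\|$ over $p\in\mathcal P$.
- *Step 3.* Return $\hat x^n=[\hat p]$.

Step 2 minimizes a convex function over a compact convex set. The algorithm evaluates no function and is not given $m$, $k$ or the eigenvalues.

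Theorem 2.5 gives $\|\hat x^n-x^*\|\le\exp(-cn^{\gamma(m,\psi)})$ for every sequence of type $(m,k,\psi)$, when $\delta$ is small and $n$ is large. For $\psi=0$, accuracy $\varepsilon$ therefore costs $O(\log^{2-1/m}(1/\varepsilon))$ iterations, compared with order $\varepsilon^{-k}$ without extrapolation. Theorem 2.6 applies this to (1). Theorem 3.2 shows that the exponent is optimal on the class of Definition 1.1, for $\psi=0$ and every $m$, and for $\psi>0$ and $m\ge3$.

Several ideas are borrowed. Lemma 2.2 adapts Neishtadt's iteration [17]. Gelfreich and Vieiro [7] recovered vector fields with exponential accuracy from iterates of near-identity maps. Step 2 is modelled on selection rules of adaptive estimation [8, 9]. Removing the first eigenvalues individually and damping the rest is the mechanism of superlinear convergence of conjugate gradients [1].

## 2. Main Result

Lemmas 2.2–2.4 concern a fixed sequence of type $(m,k,\psi)$ and sufficiently large $n$. The letters $c,C$ and the constants in $O(\cdot)$ may depend on the sequence, on $T$ and on $\psi$, but not on $n$.

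**Lemma 2.1.** *If $\nu\in\mathbb C$ and $n^{-2}\le|\nu|\le1$, there is a real polynomial $p_\nu$ of degree at most $C|\nu|^{-\kappa}$ such that*

$$p_\nu(0)=1,\qquad p_\nu(\nu)=0,\qquad |p_\nu(z)|\le\bigl(1+|z/\nu|\bigr)^{-1}\quad(z\in S_n).$$

*Proof.* Let $G$ be the Green function of the exterior of $S_n$ with pole at infinity. Then $G\ge\max(0,\log|z|)$. Put $\psi_n=\psi+b/\log n$ and $\kappa_n=\pi/(2\pi-2\psi_n)<1$. On the domain

$$0<|z|<2,\qquad |\arg z|>\psi_n+b\sqrt{|z|},$$

we compare $G$ with the harmonic function $G_0(z)=\operatorname{Re}\bigl((-z)^{\kappa_n}+(-z)^{\kappa_n+1/2}\bigr)$.

On the lateral boundary write $r=|z|$, $s=b\sqrt r<0.28$ and $\chi=\pi-\psi_n-s\in[\pi/2,\pi]$. There

$$G_0=r^{\kappa_n}\sin(\kappa_ns)-r^{\kappa_n+1/2}\sin(\chi/2-\kappa_ns)\le r^{\kappa_n+1/2}\bigl(b-\sin\tfrac12\bigr)\le0.$$

On $|z|=2$ we have $G_0<5$. Hence $G\ge(\log2)G_0/5$ by the maximum principle. Since $\kappa_n-\kappa=O(1/\log n)$, it follows that $G(-t)\ge ct^\kappa$ for $n^{-2}\le t\le1$.

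The Faber polynomials $\Phi_l$ of a Jordan domain whose boundary has total rotation $V$ are bounded by $V/\pi$ on that domain [13; 6, Ch. I, §6]. For $S_n$ they are real, and $V$ is bounded independently of $n$. The difference between $\Phi_l$ and the $l$-th power of the exterior conformal map vanishes at infinity. So the maximum principle gives $|\Phi_l(-t)|\ge e^{lG(-t)}-C$.

Let $c_0=\cos(\psi+2b)>0$. Choose $l\le Ct^{-\kappa}$ so that $|\Phi_l/\Phi_l(-t)|\le c_0/2$ on $S_n$. Then

$$E_t(z)=\frac{t+z\,\Phi_l(z)/\Phi_l(-t)}{t+z}$$

is a real polynomial of degree at most $l$, with $E_t(0)=1$. For $z\in S_n$ and $s=|z|/t$,

$$|E_t(z)|\le\frac{1+c_0s/2}{1+c_0s}\le\exp\Bigl(-\frac{c_0}4\min(s,1)\Bigr).$$

Let $E$ be the product of the $E_t$ over $t=2^i|\nu|\le1$, $i\ge0$. Its degree is at most $C|\nu|^{-\kappa}$. The sum of $\min(|z|/t,1)$ over these $t$ is at least $\frac12\log(1+|z/\nu|)$. Thus $|E(z)|\le(1+|z/\nu|)^{-c_0/8}$ on $S_n$, and we can take

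$$p_\nu(z)=(1-z/\nu)(1-z/\bar\nu)E(z)^{\lceil24/c_0\rceil}.\qquad\square$$

The next lemma removes the directions in $Y$. Let $u^j$ be the component of $x^j-x^*$ in $N$.

**Lemma 2.2.** *Let $r=C_0n^{-1/k}$, where $C_0$ is any sufficiently large constant. There are maps $\hat U$ and $\Theta$, holomorphic on the complex ball $\|u\|<2r$ of $N$ and real at real points, such that*

$$\hat U(u)=u-Q(u)+O(\|u\|^{k+2}),\qquad \Theta(u)=u+O(\|u\|^2),$$

*and, for $j\ge n$,*

$$u^{j+1}=\hat U(u^j)+O(e^{-cn}),\qquad x^j-x^*=\Theta(u^j)+O(e^{-cn}).$$

*Proof.* In the coordinates $x=x^*+u+y(u)+z$, $z\in Y$, the map $T$ becomes

$$(u,z)\mapsto\bigl(U(u,z),\ \Gamma z+f(u,z)\bigr).$$

Here $\|\Gamma\|<1$ in a suitable norm, $\partial_zU$ and $\partial_zf$ vanish at the origin, and

$$U(u,0)=u-g(u),\qquad f(u,0)=y(u)-y(u-g(u))=O(\|u\|^{k+2}).$$

Let $\eta=Ar^{k+1}$, with a large constant $A$, and let $J=\lfloor r/\eta\rfloor$. For $i\le J$ let $B_i$ be the complex ball of radius $3r-i\eta$. Starting from $h_0=0$, define on $B_{i+1}$

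$$h_{i+1}=(I-\Gamma)^{-1}\bigl(f(\cdot,h_i)+h_i-h_i\circ U_i\bigr),\qquad U_i=U(\cdot,h_i).$$

Put $d_i=\sup_{B_{i+1}}\|h_{i+1}-h_i\|$, so that $d_0\le C_1r^{k+2}$.

Suppose that $d_l\le2^{-l}C_1r^{k+2}$ for $l<i$. On $B_i$ the maps $h_i$ and $h_{i-1}$ are then bounded by $2C_1r^{k+2}$. The maps $U_i$ and $U_{i-1}$ move points by at most $Cr^{k+1}\le\eta/2$, with $C$ independent of $A$. So $h_{i+1}$ is defined. The difference $(I-\Gamma)(h_{i+1}-h_i)$ is the sum of the three terms

$$f(\cdot,h_i)-f(\cdot,h_{i-1}),\qquad (h_i-h_{i-1})-(h_i-h_{i-1})\circ U_i,\qquad h_{i-1}\circ U_{i-1}-h_{i-1}\circ U_i.$$

By Cauchy's estimates they are bounded by $Crd_{i-1}$, $Cd_{i-1}/A$ and $Cr^2d_{i-1}/A$. For large $A$ and $n$ this gives $d_i\le d_{i-1}/2$, which completes the induction.

Set $h=h_{J-1}$, $\hat U=U(\cdot,h)$ and $\Theta(u)=u+y(u)+h(u)$. Every $h_i$ vanishes to order $k+2$ at the origin. Schwarz's lemma therefore gives $\|h(u)\|\le C\|u\|^{k+2}$, and the two expansions follow. Since $J\ge cn$,

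$$\Gamma h+f(\cdot,h)-h\circ\hat U=(I-\Gamma)(h_J-h_{J-1})=O(e^{-cn}).$$

By (2), $\|u^j\|\le r$ for $j\ge n/2$. For these $j$ the vectors $\zeta^j=z^j-h(u^j)$ consequently satisfy

$$\|\zeta^{j+1}\|\le(\|\Gamma\|+o(1))\|\zeta^j\|+Ce^{-cn}.$$

Thus $\zeta^j=O(e^{-cn})$ for $j\ge n$, which gives the remaining assertions. $\square$

Let $\Delta_s=\{\xi\in\mathbb C^m:\max_i|\xi_i|<s\}$ and $\epsilon_n=(\log n)^{-2}$.

**Lemma 2.3.** *There are numbers $\mu_1,\dots,\mu_m\in\Sigma_\psi\setminus\{0\}$, independent of $n$, and holomorphic maps $\varphi,\sigma,V$ on $\Delta_2$, with $\varphi(0)=0$, $V(0)=0$ and*

$$\varphi=O(1),\qquad \sigma=O(1/n),\qquad V_i(\xi)=\mu_i\xi_i+O(\epsilon_n).$$

*There are also points $\xi^j\in\Delta_{1/4}$ such that, for $n\le j\le2n$ and up to errors $O(e^{-cn})$,*

$$x^j-x^*=\varphi(\xi^j),\qquad \sigma_j=\sigma(\xi^j),\qquad \xi^{j+1}=\xi^j-\sigma(\xi^j)V(\xi^j). \tag{4}$$

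*Moreover, $c\le n\sigma_j\le C$ for these $j$.*

*Proof.* Write $u=\tau(v+w)$, with $w$ in the complexification of a real complement of $v$ in $N$. In these coordinates $\hat U$ becomes the holomorphic map

$$\tau^+=\tau-\tau^{k+1}\bigl(1+O(|\tau|+\|w\|)\bigr),\qquad w^+=w-\tau^k\bigl(\Lambda w+O(|\tau|+\|w\|^2)\bigr),$$

where $\Lambda$ is induced by $Q'(v)-I$ on $N/\mathbb Rv$. Choose coordinates $w_2,\dots,w_m$ in which $\Lambda$ is upper triangular with diagonal $\lambda_2,\dots,\lambda_m$, and put $\lambda_1=1$. Rescale by

$$\tau=5(kn)^{-1/k}\xi_1,\qquad w_i=\epsilon_n^{\,m+i}\xi_i.$$

Take $C_0$ so large that $\|u\|\le r$ on $\Delta_4$. On this polydisc

$$\xi_i^+=\xi_i-\tau^k\bigl(\lambda_i\xi_i+O(\epsilon_n)\bigr),$$

and the expression in parentheses is holomorphic and vanishes at the origin.

Let $\xi^j$ be the coordinates of $u^j$. By (2), for $n\le j\le3n$ we have $\xi^j\in\Delta_{1/4}$, and $\tau_j$ is positive and comparable with $n^{-1/k}$. Near these points the change of coordinates magnifies errors by at most a power of $n$. Hence $\xi^{j+1}=(\xi^j)^++O(e^{-cn})$.

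Put $\varphi(\xi)=\Theta(u)$. By Lemma 2.2 and Cauchy's estimate,

$$\Theta(u)-\Theta(\hat U(u))=\tau^{k+1}\bigl(v+O(\epsilon_n)\bigr),$$

and the last vector is holomorphic on $\Delta_4$. Let $\varrho(\xi)=\|v\|+O(\epsilon_n)$ be the principal square root of the sum of the squares of its components. Then

$$\|x^{j+1}-x^j\|=\tau_j^{k+1}\varrho(\xi^j)+O(e^{-cn}).$$

On $\Delta_2$, Cauchy's estimate gives $\varrho(\xi^+)-\varrho(\xi)=O(\epsilon_n|\tau|^k)$. Therefore

$$\sigma(\xi):=1-\Bigl(\frac{\tau^+}{\tau}\Bigr)^{k+1}\frac{\varrho(\xi^+)}{\varrho(\xi)}=\tau^k\bigl(k+1+O(\epsilon_n)\bigr).$$

All assertions now hold with $V=(\xi-\xi^+)/\sigma$ and $\mu_i=\lambda_i/(k+1)$. $\square$

We next represent $\mathcal D$ by a matrix. For a power series $f=\sum f_\beta\xi^\beta$ put $\|f\|_1=\sum|f_\beta|$. This norm is submultiplicative, and $\|f\|_1\le2^m\sup_{\Delta_2}|f|$.

Let $K=\lfloor c_1n\rfloor$, where $c_1>0$ is a small constant fixed in the proof below. For $0\le R\le K$ let $\Pi_R$ be the span of the monomials $\xi^\beta$ with $R<|\beta|\le K$. For $f\in\Pi_0$ define

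$$\mathcal Lf=\frac{f(\xi)-f(\xi-\sigma V)}{n\sigma}.$$

Let $Lf$ and $\varphi_K$ be the Taylor polynomials of degree $K$ of $\mathcal Lf$ and $\varphi$. Since $V(0)=0$, every $\Pi_R$ is invariant under $L$. Operators act on $\varphi_K$ componentwise.

**Lemma 2.4.** *The following hold, with constants independent of $\delta$.*

*(a) The eigenvalues of $L$ on $\Pi_{l-1}/\Pi_l$, $1\le l\le K$, have moduli between $cl/n$ and $\min(1,Cl/n)$.*

*(b) For $0\le R<K$ and every polynomial $p$,*

$$\|p(L)|_{\Pi_R}\|\le Cn^2\max\{|p(z)|:\ z\in S_n,\ |z|\ge c(R+1)/n\}.$$

*(c) If $\deg p\le2M$, $p(0)=1$ and $|p|\le1$ on $S_n$, then*

$$[p]-x^*=(p(L)\varphi_K)(\xi^n)+O(C^Me^{-cn}).$$

*Proof.* For $1\le|\beta|=l\le n$ put $\nu_\beta=n^{-1}\sum_i\mu_i\beta_i$. Since $\psi<\pi/2$, we have $\nu_\beta\in\Sigma_\psi$ and $cl/n\le|\nu_\beta|\le Cl/n$. Expanding $(\xi-\sigma V)^\beta$ gives

$$\|\mathcal L\xi^\beta-\nu_\beta\xi^\beta\|_1\le\frac{Cl\epsilon_n}{n}+\sum_{s\ge2}\binom ls\Bigl(\frac Cn\Bigr)^s\le C\,\frac ln\Bigl(\epsilon_n+\frac ln\Bigr). \tag{5}$$

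Let $D_\beta$ be the open disc with centre $\nu_\beta$ and radius

$$r_\beta=\frac b4|\nu_\beta|\Bigl(\frac1{\log n}+\sqrt{|\nu_\beta|}\Bigr).$$

Choose $c_1$ so small that, for large $n$ and $l\le K$, we have $|\nu_\beta|\le1/2$ and the right side of (5) is at most $r_\beta/2$. Then $r_\beta\le|\nu_\beta|/10$ and $D_\beta\subset S_n$. Gershgorin's theorem for columns proves (a).

On $\Pi_R$ write $L=L_0+L_1$, with $L_0=\operatorname{diag}(\nu_\beta)$. Suppose $z$ lies outside all $D_\beta$ with $R<|\beta|\le K$. Then (5) gives $\|L_1(z-L_0)^{-1}\|\le1/2$, and so

$$\|(z-L|_{\Pi_R})^{-1}\|\le2/\min_\beta r_\beta\le n^2.$$

For small $c$ these discs lie in $S_n\cap\{|z|\ge c(R+1)/n\}$. Cauchy's formula on the boundary of this set proves (b).

For (c), let $\mathcal Jf$ be the sequence $f(\xi^j)$. A polynomial $f\in\Pi_0$ has Lipschitz constant at most $C\|f\|_1$ on $\Delta_{1/2}$. By (5), $\|\mathcal Lf\|_1\le C\|f\|_1$, and thus $|\mathcal Lf-Lf|\le C4^{-K}\|f\|_1$ on $\Delta_{1/4}$. So (4) gives, for $n\le j\le2n$,

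$$(\mathcal D\mathcal Jf-\mathcal JLf)_j=O(e^{-cn}\|f\|_1),\qquad x^j-x^*=(\mathcal J\varphi_K)_j+O(e^{-cn}).$$

We also have $\|L\|\le C$ and $|(\mathcal Dw)_j|\le C\max(|w_j|,|w_{j+1}|)$. The identity

$$\mathcal D^i\mathcal J-\mathcal JL^i=\sum_{s<i}\mathcal D^s(\mathcal D\mathcal J-\mathcal JL)L^{i-1-s}$$

therefore yields

$$(\mathcal D^i(x-x^*))_n=(L^i\varphi_K)(\xi^n)+O(C^Me^{-cn}),\qquad 0\le i\le2M.$$

Since $|p|\le1$ on $[0,1]$, Bernstein's growth inequality gives $|p|\le10^{2M}$ on $|z|\le2$. Hence the absolute values of the coefficients of $p$ sum to at most $2\cdot10^{2M}$. Finally, $\mathcal D$ annihilates constant sequences and $p(0)=1$. This proves (c). $\square$

These lemmas give the error bound.

**Theorem 2.5.** *For every sequence of type $(m,k,\psi)$ there is $\delta_0>0$ with the following property. For each $0<\delta\le\delta_0$ there is $c>0$ such that, for all large $n$, Algorithm E is well defined and*

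$$\|\hat x^n-x^*\|\le\exp\bigl(-c\,n^{\gamma(m,\psi)}\bigr).$$

*Proof.* The algorithm is well defined by Lemma 2.3. Choose $\delta_0\le1/3$ so that the remainder in Lemma 2.4(c) is $O(e^{-cn})$. Write $\gamma=\gamma(m,\psi)$ and let $R=\lfloor c_2n^{\gamma/m}\rfloor$.

Let $p_1$ be the product of the polynomials $p_\nu$ of Lemma 2.1 over the eigenvalues $\nu$ of $L$ on $\Pi_0/\Pi_R$, counted with multiplicity. There are at most $Cl^{m-1}$ monomials of degree $l$. So Lemma 2.4(a) and (3) give

$$\deg p_1\le C\sum_{l=1}^Rl^{m-1}(n/l)^\kappa\le Cn^\kappa R^{m-\kappa}\le Cc_2^{\,m-\kappa}n.$$

For a small $c_2$, depending on $\delta$, we therefore have $R<K$ and $p_*:=p_1^2\in\mathcal P$.

By the Cayley–Hamilton theorem, $p_1(L)$ maps $\Pi_0$ into $\Pi_R$. Its norm is at most $Cn^2$ by Lemma 2.4(b).

The product $p_1$ has at least $R^m/m!$ factors. On the part of $S_n$ where $|z|\ge c(R+1)/n$, each factor is bounded by a fixed number less than one. A second application of Lemma 2.4(b) gives, for all $q\in\mathcal P$,

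$$\|(qp_*)(L)\|\le\|(qp_1)(L)|_{\Pi_R}\|\,\|p_1(L)\|\le Cn^4e^{-cR^m}.$$

By Lemma 2.4(c),

$$\|[qp_*]-x^*\|\le e_n:=Cn^4e^{-cR^m}+Ce^{-cn}\qquad\text{for all }q\in\mathcal P. \tag{6}$$

Since $1\in\mathcal P$, the objective in Step 2 is at most $2e_n$ at $p_*$. It is then at most $2e_n$ at $\hat p$, and in particular $\|[p_*\hat p]-[\hat p]\|\le2e_n$. Taking $q=\hat p$ in (6) gives $\|\hat x^n-x^*\|\le3e_n$. As $R^m$ is comparable with $n^\gamma$ and $\gamma\le1$, the theorem follows. $\square$

We return to (1). As in [15], let $X$ be the range of $F'(x^*)$, assume $\mathbb R^d=N\oplus X$, and let $P_N,P_X$ be the corresponding projectors. We require a direction $\phi\in N$ for which

$$D=P_NF''(x^*)(\phi,\cdot)\quad\text{is nonsingular on }N. \tag{7}$$

This is 2-regularity in the direction $\phi$ [11]. Starting points are taken from

$$W_{\rho,\theta}=\{x^*+t(\phi+e):\ 0<|t|\le\rho,\ \|e\|\le\theta\}.$$

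**Theorem 2.6.** *Let $F$ be real analytic near its root $x^*$, let $\mathbb R^d=N\oplus X$ with $\dim N=m\geq1$, and let (7) hold. For every $\bar\alpha>0$ and $0<\psi<\pi/2$ there are $\rho,\theta>0$ with the following property. If $x^0\in W_{\rho,\theta}$ and $\alpha_j\equiv\alpha\in[-\bar\alpha,\bar\alpha]$, the MRV iterates are well defined and of type $(m,1,\psi)$. If $m\le2$, they are of type $(m,1,0)$.*

*Consequently, for small $\delta$ and large $n$, Algorithm E attains the error*

- $e^{-cn}$ *if $m=1$;*
- $\exp(-cn^{2/3})$ *if $m=2$, when run with angle $0$;*
- $\exp(-n^{m/(2m-1)-\varepsilon})$ *for any $m$ and any given $\varepsilon>0$, when $\psi$, and then $\rho$ and $\theta$, are small enough.*

*Proof.* Take $x^*=0$, and put $J=F'(0)$ and $B=P_NF''(0)$. Write $x^0=t\tilde\phi$ with $\|\tilde\phi-\phi\|\le\theta$. Dividing the iterates by $t$ does not affect their type. The rescaled sequence starts at $\tilde\phi$ and is generated by

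$$T(x)=x-F_t'(\tilde\phi)^{-1}\Bigl(F_t(x)-\alpha\bigl(F_t'(x)-F_t'(\tilde\phi)\bigr)t^{-1}F(tx)\Bigr),$$

where $F_t(x)=t^{-1}P_XF(tx)+t^{-2}P_NF(tx)$.

The family $F_t$ extends analytically to $t=0$, with $F_0(x)=Jx+\frac12B(x,x)$. By (7), $F_0'(\phi)=J+B(\phi,\cdot)$ is nonsingular. So $T$ is analytic in $x$ and in the parameters near $(t,\tilde\phi)=(0,\phi)$.

At these limiting parameters,

$$T'(0)=D^{-1}B\bigl(\phi,(I-\alpha J)\,\cdot\,\bigr),\qquad T(u)=u-\tfrac12D^{-1}B(u,u)\quad(u\in N).$$

Thus $T'(0)$ is a projector onto $N$, and $Q(u)=\frac12D^{-1}B(u,u)$. The vector $v=2\phi$ satisfies $Q(v)=v$ and $Q'(v)=2I$.

Now consider nearby parameters; all estimates below are uniform for $|\alpha|\le\bar\alpha$. The map $T'(0)$ is still the identity on $N$. Hence $T'(0)=P+\Gamma$, where $P$ is the spectral projector onto $N$ and $\Gamma=T'(0)(I-P)$ has norm at most $1/2$. So (A1) and (A2) hold with $k=1$ and $Q(u)=-\frac12PT''(0)(u,u)$. The implicit function theorem gives a solution $v$ of $Q(v)=v$, continuous in the parameters, with

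$$\|Q'(v)-2I\|\le\min(1/4,\sin\psi).$$

The eigenvalues of $Q'(v)-I$ therefore lie in $\Sigma_\psi\setminus\{0\}$. They are positive if $m\le2$.

It remains to prove (2). Put $u^j=Px^j$, $z^j=x^j-u^j$ and $e^j=ju^j-v$, and suppose that

$$\|e^j\|\le j^{-1/4},\qquad \|z^j\|\le j^{-3/2}. \tag{8}$$

Then $z^{j+1}=\Gamma z^j+O(j^{-2})$ and $u^{j+1}=u^j-Q(u^j)+O(j^{-5/2})$. The second relation gives

$$e^{j+1}=e^j-\frac1j\bigl(Q'(v)-I\bigr)e^j+O(j^{-3/2}),\qquad \|e^{j+1}\|\le\Bigl(1-\frac3{4j}\Bigr)j^{-1/4}+Cj^{-3/2}.$$

So (8) passes from $j$ to $j+1$ whenever $j\ge j_0$, with $j_0$ independent of the parameters.

At the limiting parameters, $x^j=\zeta_j\phi$ with $\zeta_0=1$ and $\zeta_{j+1}=\zeta_j-\zeta_j^2/2$. Thus $j\zeta_j=2+O(j^{-1}\log j)$, and (8) holds strictly at some $j_1\ge j_0$. By continuity it holds at $j_1$ when $\rho$ and $\theta$ are small, and then for all $j\ge j_1$. This proves (2). The error bounds follow from Theorem 2.5 and the continuity of $\gamma$ in $\psi$. $\square$

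## 3. Lower Bounds

We show that the iterates do not determine the root much more accurately. The main step is an inequality for exponential sums. Its first part is an argument of Turán type.

**Lemma 3.1.** *Let $\lambda_1=1,\lambda_2,\dots,\lambda_m$ be algebraic numbers, linearly independent over $\mathbb Q$, with $\operatorname{Re}\lambda_i\ge1$. Suppose that their nonnegative real combinations cover $\Sigma_\psi$. Put*

$$B_n=\exp\bigl(n^{\gamma(m,\psi)}\log^3n\bigr).$$

*For large $n$, every sum $f(z)=\sum_{j=1}^nw_js_j^z$, with $w_j\in\mathbb C$ and distinct $s_j\in[n^{-3},1]$, satisfies*

$$|f(0)|\le B_n\sup_{\beta\in\mathbb N_0^m\setminus\{0\}}|f(\lambda\cdot\beta)|.$$

*Proof.* If $m=1$, write $\prod_j(1-s/s_j)=1-\sum_{i=1}^na_is^i$. Then $f(0)=\sum_ia_if(i)$ and $\sum_i|a_i|\le(1+n^3)^n\le B_n$.

Let $m\ge2$. Put $A=\sup_{\Sigma_\psi}|f|<\infty$, $\ell=3\log n$, and $q_j=s_j^{1/\ell}\in[1/e,1]$. For $|z|\le n/\ell$, interpolate the function $q\mapsto q^{\ell z}$ at the points $q_j$. Cauchy's formula on $|q-1|=3/4$ bounds its divided differences by $e^{Cn}$. Newton's interpolation formula then gives numbers $a_i$, independent of $j$, with

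$$s_j^z=\sum_{i=0}^{n-1}a_is_j^{i/\ell},\qquad \sum_i|a_i|\le e^{Cn}.$$

Fix $z_0\in\Sigma_\psi$. It follows that $|f(z_0+z)|\le e^{Cn}A$ for $|z|\le n/\ell$. We also have $|f(z_0+z)|\le A$ for $z\in\Sigma_\psi$.

The complement of $\Sigma_\psi$ in the disc $|z|<n/\ell$ is a sector of opening $\pi/\kappa$. Its circular arc has harmonic measure at most $C(\ell|z|/n)^\kappa$ at $z$. By the two-constants theorem,

$$|f(z_0+z)|\le A\exp\bigl(Cn^{1-\kappa}(\ell|z|)^\kappa\bigr),\qquad |z|\le n/\ell. \tag{9}$$

Put $C_1=\sum_i|\lambda_i|$ and $R=\lceil C_2(n^{1-\kappa}\ell^\kappa)^{1/(m-\kappa)}\rceil$, with a large constant $C_2$. Since $m\ge2$, we have $3C_1R\le n/\ell$ for large $n$.

Write $z_0=\lambda\cdot\bar\beta$ with $\bar\beta\in[0,\infty)^m$. The integer vectors $\beta$ with $\bar\beta_i<\beta_i\le\bar\beta_i+R$ give $R^m$ points $\lambda\cdot\beta$ within distance $C_1R$ of $z_0$. By Liouville's inequality for algebraic numbers, these points are at least $cR^{-C}$ apart.

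Interpolate $f$ at them. We bound the interpolant by Lagrange's formula, and the remainder by Hermite's formula on the circle of radius $3C_1R$ about $z_0$. This gives

$$|f(z_0)|\le e^{CR^m\log n}\sup_{\beta\ne0}|f(\lambda\cdot\beta)|+2^{-R^m}\max_{|z|=3C_1R}|f(z_0+z)|.$$

By (9), the last term is at most $A/2$ if $C_2$ is large. Taking the supremum over $z_0$ gives

$$A\le2e^{CR^m\log n}\sup_{\beta\ne0}|f(\lambda\cdot\beta)|.$$

Finally, $R^m\le Cn^{\gamma(m,\psi)}\ell^{m\kappa/(m-\kappa)}$ and $m\kappa/(m-\kappa)<2$. $\square$

**Theorem 3.2.** *Let $m,k\ge1$ and $d=m+1$. For each $n$ let $\mathcal E_n:(\mathbb R^d)^{n+1}\to\mathbb R^d$ be an arbitrary map.*

*(a) There are a real entire map $F$ and a point $x^0$ whose chord iterates are of type $(m,k,0)$, converge to a root $x^*$, and satisfy, for all large $n$,*

$$\|\mathcal E_n(x^0,\dots,x^n)-x^*\|\ge\exp\bigl(-Cn^{m/(2m-1)}\log^3n\bigr).$$

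*(b) If $m\ge3$, $0<\psi<\pi/2$ and $\gamma'>\gamma(m,\psi)$, the same holds with type $(m,k,\psi)$ and lower bound $\exp(-n^{\gamma'})$.*

*For even $k$, the point $x^*$ is the only real root of $F$.*

*Proof.* We construct a model orbit, then polynomials that vanish on its initial segments. We use these polynomials to move the root.

*The model.* In case (a), put $\psi=\psi'=0$ and take real $\lambda_2,\dots,\lambda_m>2$. In case (b), choose $0<\psi'<\psi$ with $\gamma(m,\psi')<\gamma'$. Take real $\lambda_4,\dots,\lambda_m>2$, and take $\lambda_3=\bar\lambda_2$ with

$$\operatorname{Re}\lambda_2>2,\qquad \psi'<\arg\lambda_2<\arg(\lambda_2-1)<\psi.$$

Let the distinct real parts be rational multiples of square roots of distinct primes, and let the imaginary parts be rational. With $\lambda_1=1$, Lemma 3.1 then applies to the angle $\psi'$. Below, $B_n$ refers to that angle.

Let $\Lambda$ be a real block diagonal matrix with eigenvalues $\lambda_i$ and $\Lambda e_1=e_1$. Let $\eta_i(u)$ be linear eigencoordinates, with $\eta_1=u_1$, which are real for real eigenvalues and conjugate for the conjugate pair. Put

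$$\omega(u)=\sum_iu_i^k,\qquad T_0(u)=e^{-\omega(u)\Lambda}u.$$

The equations $\eta_i=t^{\lambda_i}$, $t>0$, define a real curve $u(t)$. The map $T_0$ acts on it by $t\mapsto te^{-\omega(u(t))}$, and $\omega(u(t))=t^k(1+O(t))$.

Starting from a small $t_1$, we obtain an orbit $u^j=u(t_j)$ with $t_j$ strictly decreasing and

$$t_{j+1}^{-k}-t_j^{-k}=k+O(t_j).$$

Hence $(kj)^{1/k}u^j=e_1+O(j^{-a})$ for some $a>0$. Here $Q(u)=\omega(u)\Lambda u$, and the eigenvalues of $Q'(e_1)-I$ are $k,\lambda_2-1,\dots,\lambda_m-1$. So the orbit is of type $(m,k,\psi)$.

*The polynomials.* For large $n$, apply Lemma 3.1 with $s_j=t_j/n$, $1\le j\le n$. Let $\mathcal K\subset\mathbb C^n$ be the absolutely convex hull of the vectors $(s_j^{\lambda\cdot\beta})_j$, $\beta\ne0$. By the separation theorem, $(1,\dots,1)\in B_n\overline{\mathcal K}$.

These vectors span $\mathbb C^n$, so $\overline{\mathcal K}\subset2\mathcal K$. There is therefore a finite sum

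$$1-\sum_{\beta\ne0}c_\beta n^{-\lambda\cdot\beta}\eta(u)^\beta,\qquad \sum_\beta|c_\beta|\le2B_n,$$

that vanishes at $u^1,\dots,u^n$. Taking the real parts of its coefficients in $u$ gives a real polynomial $h_n$ with

$$h_n(0)=1,\qquad h_n(u^j)=0\quad(j\le n),\qquad |h_n|\le3B_n\ \text{ where }\max_i|\eta_i|\le n.$$

*The system.* Put $\varepsilon_i=B_{2^i}^{-2}$, and let $i_0$ be large. For any numbers $a_i\in[-1,1]$, the series

$$h=\sum_{i\ge i_0}a_i\varepsilon_ih_{2^i}$$

defines a real entire function. On $\mathbb R^m\times\mathbb R$ set

$$T_1(u,y)=\bigl((1-\chi(y))T_0(u)+\chi(y)u^1,\ 0\bigr),\qquad \chi(y)=3y^2-2y^3,$$

$$\Psi(u,y)=(u,y+h(u)),\qquad T=\Psi\circ T_1\circ\Psi^{-1},\qquad F(x)=x-T(x).$$

Let $x^0=(u^1,1)$. Since $h(u^1)=0$ and $T_1'(u^1,1)=0$, we have $F'(x^0)=I$. The chord method is therefore the iteration of $T$, and

$$x^j=(u^j,h(u^j))\quad(j\ge1),\qquad x^*=\Bigl(0,\sum_ia_i\varepsilon_i\Bigr).$$

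Condition (A1) holds with $N$ tangent to the invariant graph $y=h(u)$ and $Y=\{0\}\times\mathbb R$. The surface used to define $g$ differs from this graph by $O(\|u\|^{k+2})$. So $Q$, written in the coordinate $u$, is unchanged, and the chord iterates are of type $(m,k,\psi)$. For even $k$ the function $\omega$ is positive definite, so $x^*$ is the only real root.

*The coefficients.* For $n\le2^i$, the data $x^0,\dots,x^n$ do not depend on $a_i,a_{i+1},\dots$. Suppose that the earlier coefficients have been chosen. The last coordinates of the outputs of $\mathcal E_1,\dots,\mathcal E_{2^i}$ are then determined.

As $a_i$ varies, the sum $\sum_{l\le i}a_l\varepsilon_l$ covers an interval of length $2\varepsilon_i$. Choose $a_i$ so that this sum is at distance at least $2^{-i-1}\varepsilon_i$ from each of those $2^i$ numbers.

For large $i$ we have $\sum_{l>i}\varepsilon_l\le2^{-i-2}\varepsilon_i$. Hence, for $2^{i-1}<n\le2^i$,

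$$\|\mathcal E_n(x^0,\dots,x^n)-x^*\|\ge2^{-i-2}\varepsilon_i\ge\exp\bigl(-Cn^{\gamma(m,\psi')}\log^3n\bigr).$$

This proves (a) and (b). $\square$

Theorem 3.2 matches the exponent of Theorem 2.5. It does not restrict methods that evaluate $F$ at other points. Its examples have $\alpha=0$, and their starting points are not claimed to lie in the small sets of Theorem 2.6. Whether those special starting points allow a larger exponent is left open.

## 4. Examples

The test problem of [15] is

$$F(x)=\begin{bmatrix}x_1+x_1x_2+x_2^2\\ x_1^2-2x_1+x_2^2\end{bmatrix},\qquad x^*=0.$$

Here $N$ is spanned by $\phi=(0,1)^T$, $X$ is spanned by $(1,-2)^T$, and $P_NF''(0)(\phi,\phi)=6\phi$. Theorem 2.6 applies. For constant $\alpha$ and $x^0$ in a small $W_{\rho,\theta}$, the MRV error is of order $1/n$, while the extrapolated error is at most $e^{-cn}$.

For an example with $m=2$, take

$$F(x)=\bigl(x_1+x_2x_3,\ \ x_2^2-x_3^2+x_1x_3,\ \ 2x_2x_3+x_1^2\bigr)^T,\qquad x^*=0.$$

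On $N=\{x_1=0\}$ the operator $D$ has determinant $4\|\phi\|^2$. So (7) holds for every nonzero $\phi\in N$. Under the same conditions on $\alpha$ and $x^0$, the extrapolated error is at most $\exp(-cn^{2/3})$.

These are asymptotic statements in exact arithmetic, and no floating-point experiments are reported. The weights of Algorithm E may be exponentially large in $M$, so the working precision has to grow with $n$.
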